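# A SHARP MEMORY THRESHOLD FOR CONTINUOUS ALGORITHMS THAT MINIMIZE BARRIER AND PENALTY FUNCTIONS BY EXACT LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

Lasdon's algorithm for barrier and penalty functions uses the gradients of the objective and constraints separately, and remembers nothing between cycles. We study deterministic first order descent algorithms with exact line searches which keep $q$ real numbers in memory, depend continuously on their data, and do not read the coordinates of the current point. In dimension $n\ge J(q+3)+2$, every such algorithm that sees only the value and gradient of the penalized function can be forced to reproduce $2J$ cycles of steepest descent on any planar problem. In sufficiently high dimension it therefore needs order $1/r$ cycles on a logarithmic barrier function with parameter $r$ which Lasdon's algorithm minimizes in one. Separate gradients do not remove all need for memory. On a class of convex, possibly singular, quadratic problems, the least $q$ that permits any worst-case improvement on Lasdon's algorithm with the Euclidean norm in $2J$ cycles is $n/J$, to within five. Extensions are given to stationary rules in three variables and, under an angle condition, to strongly convex problems.

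## 1. Introduction

Lasdon [1] minimizes a barrier or penalty function by linearizing the objective and constraints inside it, minimizing this model over a ball, and searching along the resulting direction. He argues that general purpose methods lose efficiency by ignoring the structure of such functions. He also stresses that his directions do not depend on earlier cycles, and remarks that no other efficient first order method has this property. Two questions arise. Could a method with little memory do as well without the structure? And, given the structure, how much could a better model, a better norm, or a little memory gain?

The classical lower bounds [2] apply to algorithms with unlimited memory, so they cannot answer these questions. The worst case of steepest descent is known exactly [3, 4]. Lower bounds are also known for stationary linear iterations [5], for gradient steps of predetermined lengths [6], and for exact subspace searches with prescribed kinds of memory [7]. Each of these fixes the algebraic form of the method. The bounds of [8, 9] do not fix the form, but they count bits and concern superlinear memory for nonsmooth problems.

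Here the direction may be an arbitrary nonlinear function of the current values and gradients, the cycle number, and $q$ stored real numbers. We require the properties established for the direction finding problem in [1]: descent, closedness, and convexity of the set of directions. We also require continuous memory updates and exact line searches.

Our main theorem orients a planar problem in a sufficiently large space so that such an algorithm follows steepest descent exactly. For algorithms that see separate gradients, these gradients must be parallel along the planar run. The theorem gives a separation between structured and general purpose methods on a linear program with two constraints. It also gives an exact minimax rate on a class of possibly singular quadratic problems. A matching algorithm locates the memory threshold for that class to within an additive constant.

Choosing an orientation against the algorithm is an idea from [2]. Antipodal arguments against continuous encodings are familiar in approximation theory [10], and our main topological tool is a known Borsuk–Ulam theorem for products of spheres [11–13]. The step we believe to be new is a symmetrization of the memory, which allows that theorem to control a whole adaptive run at once.

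## 2. Algorithms with $q$ registers

Consider the problem of minimizing $f(x)$ over $x\in E^n$ subject to $g_i(x)\ge0$, $i=1,\dots,m$, with continuously differentiable data. Its penalized function is

$$P(x)=f(x)+\sum_{i=1}^m\beta(g_i(x)).\tag{2.1}$$

**Assumption 1.** The function $\beta$ is convex, nonincreasing and continuously differentiable. Either its domain is the real line, or its domain is $(0,\infty)$ and $\beta(0^+)=+\infty$.

At each point the algorithm receives a *report* $I$. For a *general purpose* algorithm this is $(P,\nabla P)$. For a *structured* algorithm it consists of the values and gradients of $f$ and of every $g_i$. Either report determines $\nabla P$.

*Algorithm with $q$ registers*

0. Start at the given point $x_0$, with a fixed vector $z_0\in E^q$ in memory. Set $k=0$.
1. Obtain the report $I_k$ at $x_k$. If $\nabla P(x_k)=0$, remain at $x_k$ from then on. Otherwise choose $s_k\in S_k(z_k,I_k)$.
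2. Let $\alpha_k$ minimize $P(x_k+\alpha s_k)$ over $\alpha\ge0$, and set $x_{k+1}=x_k+\alpha_ks_k$.
3. Set $z_{k+1}=Z_k(z_k,I_k,s_k,\alpha_k)$, increase $k$ by one, and go to step 1.

**Assumption 2.** For all $z\in E^q$ and all reports with $\nabla P\ne0$, the set $S_k(z,I)$ is nonempty, compact and convex, and its members satisfy $\nabla P^ts<0$. On this domain $S_k$ is upper semicontinuous and $Z_k$ is continuous.

Both assumptions hold throughout. An *execution* is any sequence permitted by steps 0–3. The line minima in the examples of sections 4 and 5 are unique, so there a single-valued rule has only one execution.

The maps $S_k$ and $Z_k$ may be tuned to $n$, to $\beta$, to the number of cycles and to any constants describing the problem class. They do not receive $x_k$, which could serve as $n$ further registers. Some regularity of the maps is necessary, since a discontinuous map can encode a whole vector in one real number.

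The $\widetilde P$-algorithm of [1] takes $S_k$ to be the set of minimizers of

$$\widetilde P(s)=f(x_k)+\nabla f(x_k)^ts+\sum_{i=1}^m\beta\big(g_i(x_k)+\nabla g_i(x_k)^ts\big)\tag{2.2}$$

subject to $N(s)\le\delta$, where $N$ is a norm. It is structured and has $q=0$. Assumption 2 follows from theorems 1, 3 and 10 of [1] and from the closedness argument of theorem 7 there.

A continuously updated radius costs one register, although the discontinuous radius rule in the experiments of [1] is not covered. Any $q$ continuously updated statistics of past gradients and steps cost $q$ registers.

## 3. Reduction to steepest descent

Take a problem in two variables, with penalized function $p$. A *planar run* is a sequence $y_0,\dots,y_K$ produced by steepest descent with exact searches, with $\nabla p(y_k)\neq0$ for $k<K$. Successive gradients are orthogonal. Hence, in suitable orthonormal coordinates,

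$$\nabla p(y_k)=\gamma_ke_k,\qquad y_{k+1}=y_k-t_ke_k,\qquad t_k\gamma_k>0,\tag{3.1}$$

where $e_k=(1,0)$ for even $k$ and $e_k=(0,1)$ for odd $k$.

The run is *aligned* if, for each $k<K$, every gradient in the report at $y_k$ is a multiple of $e_k$. For general purpose reports this is automatic.

Given orthonormal $u,v\in E^n$, define $y(x)=(u^tx,v^tx)$. The *lift* of the planar problem has objective $f(y(x))$ and constraints $g_i(y(x))\ge0$. Its starting point is the point $x_0$ in the span of $u,v$ with $y(x_0)=y_0$.

**Theorem 1.** Let an algorithm with $q$ registers and an aligned planar run of $K=2J$ cycles be given. If

$$n\ge J(q+3)+2,\tag{3.2}$$

then there are a lift and an execution on it for which $y(x_k)=y_k$, $k=0,\dots,K$.

The proof uses the following special case of the results in [11–13]. We write $\Sigma$ for the unit sphere of $E^n$.

**Lemma 1.** Consider $2\ell+\ell'$ continuous real functions of $(u,v)\in\Sigma\times\Sigma$. Suppose that $\ell$ of them are odd in $u$ and even in $v$, that $\ell$ are even in $u$ and odd in $v$, and that $\ell'$ are odd in each variable. If $\ell+\ell'\le n-1$, the functions have a common zero.

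*Proof.* The functions define a section of a sum of real line bundles over $\mathbb{RP}^{n-1}\times\mathbb{RP}^{n-1}$. The mod 2 cohomology ring of this space is $\mathbb F_2[a,b]/(a^n,b^n)$, and the top Stiefel–Whitney class of the bundle is $a^\ell b^\ell(a+b)^{\ell'}$. This contains the nonzero monomial $a^{\ell+\ell'}b^\ell$ with coefficient one. A bundle with a nowhere vanishing section has zero top class, so the section vanishes somewhere. ∎

*Proof of theorem 1.* Suppose first that every $S_k$ is single-valued, hence continuous. For $w\in\Sigma$, let $I_k(w)$ be the planar report at $y_k$ with $e_k$ replaced by $w$. Define

$$d_k(z,w)=S_k(z,I_k(w)),$$

$$T_k(z,w)=Z_k\Big(z,\;I_k(w),\;d_k(z,w),\;\frac{-t_k}{w^td_k(z,w)}\Big).\tag{3.3}$$

Descent gives $\gamma_kw^td_k(z,w)<0$. Thus the last argument in (3.3) is positive, and $T_k$ is continuous.

Let $u,v\in\Sigma$ be arbitrary, not necessarily orthogonal. Put $w_k=u$ for even $k$ and $w_k=v$ for odd $k$. Define the symmetrized memory by

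$$\zeta_0=z_0,\qquad \zeta_{k+1}=\tfrac12\big[T_k(\zeta_k,w_k)+T_k(\zeta_k,-w_k)\big].\tag{3.4}$$

By induction, each $\zeta_k$ is a continuous function of $(u,v)$ which is even in each variable. Now impose $u^tv=0$ and, for $k=0,\dots,K-1$,

$$T_k(\zeta_k,w_k)-T_k(\zeta_k,-w_k)=0,\tag{3.5}$$

$$w_{k+1}^t\big[d_k(\zeta_k,w_k)+d_k(\zeta_k,-w_k)\big]=0,\tag{3.6}$$

$$w_{k+1}^t\big[d_k(\zeta_k,w_k)-d_k(\zeta_k,-w_k)\big]=0.\tag{3.7}$$

The $q$ components of (3.5) are odd in $w_k$ and even in $w_{k+1}$. The left side of (3.6) is even in $w_k$ and odd in $w_{k+1}$. The left side of (3.7) and the function $u^tv$ are odd in each variable. So the system has the form in lemma 1, with

$$\ell=J(q+1),\qquad \ell'=2J+1.$$

By (3.2) it has a solution $(u,v)$, which we use to define the lift.

We show by induction that $y(x_k)=y_k$ and $z_k=\zeta_k$. Both hold for $k=0$. If they hold at $k$, the report at $x_k$ is $I_k(w_k)$, so $s_k=d_k(\zeta_k,w_k)$. Adding (3.6) and (3.7) gives $w_{k+1}^ts_k=0$. Therefore

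$$y(x_k+\alpha s_k)=y_k+\alpha\,(w_k^ts_k)\,e_k.\tag{3.8}$$

This is the planar steepest descent ray. Hence $\alpha_k=-t_k/(w_k^ts_k)$ is an exact step, and it gives $y(x_{k+1})=y_{k+1}$. The new memory is $T_k(\zeta_k,w_k)$, which equals $\zeta_{k+1}$ by (3.4) and (3.5). This completes the induction.

For set-valued rules we use Cellina's theorem [14]. It states that an upper semicontinuous map from a compact metric space to the nonempty compact convex subsets of $E^n$ admits, for every $\eta>0$, a continuous function whose graph lies within distance $\eta$ of the graph of the map.

Put $C_0=\{z_0\}$. Given a compact set $C_k$, the graph $\Gamma_k$ of $S_k(z,I_k(w))$ over $C_k\times\Sigma$ is compact. Choose a compact neighborhood $U_k$ of $\Gamma_k$ in $C_k\times\Sigma\times E^n$ on which $\gamma_kw^ts<0$. Let $C_{k+1}$ be the convex hull of the image of $U_k$ under

$$(z,w,s)\mapsto Z_k\big(z,I_k(w),s,-t_k/(w^ts)\big).\tag{3.9}$$

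For small $\eta$, the approximating functions have graphs in the sets $U_k$. Use them as the $d_k$. Then (3.4) keeps $\zeta_k$ in $C_k$, so the preceding argument applies. It yields orthonormal $u,v$ and triples $(z_k,w_k,s_k)\in U_k$ within $\eta$ of $\Gamma_k$, with $w_{k+1}^ts_k=0$ and with $z_{k+1}$ given by (3.9).

Let $\eta\to0$ along a subsequence on which all these vectors converge. The limits satisfy the same equations, and the limiting triples lie in $\Gamma_k$. By (3.8) they define the required execution. ∎

## 4. Application to barrier, quasi-barrier and exterior penalty functions

We treat the four functions $\beta$ used in [1], each written with a parameter $r$ tending to zero. Let $h(\lambda)$ solve $-\beta'(h)=\lambda$, and put $\Delta=h(1)-h(3)$.

| $\beta(a)$ | $h(\lambda)$ | $\Delta$ |
|---|---|---|
| $-r\ln a$ | $r/\lambda$ | $2r/3$ |
| $r/a$ | $(r/\lambda)^{1/2}$ | $(1-3^{-1/2})r^{1/2}$ |
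| $e^{-a/r}$ | $-r\ln(r\lambda)$ | $r\ln3$ |
| $\min(0,a)^2/r$ | $-r\lambda/2$ | $r$ |

The planar problem is the linear program

$$\text{minimize }\ \xi_1+2\xi_2\quad\text{subject to}\quad\xi_1\ge0,\ \ \xi_2\ge0,\tag{4.1}$$

started at $\xi_1=1$, $\xi_2=h(1-\beta'(1))$.

**Theorem 2.** Let $\beta$ be one of these functions, with $0<r\le1/16$. Let $J=\lfloor1/(4\Delta)\rfloor$ and $n\ge J(q+3)+2$.

(a) Every general purpose algorithm with $q$ registers has an execution on some lift of (4.1) for which

$$P(x_k)-\min P\ge1/16,\qquad k=0,\dots,2J.$$

(b) The $\widetilde P$-algorithm, with the $L_2$ or $L_\infty$ norm and $\delta\ge2$, minimizes $P$ in one cycle on every lift of (4.1).

*Proof.* Write $p_1=1+\beta'(\xi_1)$ and $p_2=2+\beta'(\xi_2)$ for the partial derivatives of $p$. We always have $p_1\le1$. Substitution in each of the four cases gives $-\beta'(3/8)\le1/2$, so

$$p_1\ge1/2\quad\text{whenever}\quad\xi_1\ge3/8.\tag{4.2}$$

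We claim that, for $k\le2J$, the $k$th steepest descent iterate satisfies

$$\xi_1\ge1-k\Delta\ge1/2,\qquad h(3)\le\xi_2\le h(1).\tag{4.3}$$

This holds at the start, where also $p_1=p_2$. Suppose it holds through iterate $k<2J$. By (4.2) and the orthogonality of successive gradients, the gradient at that iterate is a positive multiple of $(1,1)$ or of $(1,-1)$.

Along the direction $(-1,-1)$, the derivative of $p$ is $1-p_1\ge0$ when $\xi_2$ reaches $h(3)$. Along $(-1,1)$, it is $1-p_1\ge0$ when $\xi_2$ reaches $h(1)$. These points are in the domain of $p$, since $\Delta\le1/8$. The line minimum therefore lies in the strip $h(3)\le\xi_2\le h(1)$. It is unique because $\beta$ is strictly convex near that interval. Both coordinates change by at most $\Delta$, which proves the claim.

At a point satisfying (4.3), lowering $\xi_1$ to $3/8$ reduces $p$ by at least $1/16$, by (4.2). Part (a) now follows from theorem 1, using the coordinates $y=(\xi_1+\xi_2,\ \xi_1-\xi_2)/\sqrt2$.

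For (b), the data are linear, so $\widetilde P(s)=P(x_0+s)$. The planar minimizer is $(h(1),h(2))$. Since $|h(1)|\le1/4$ and $\Delta\le1/8$, it is within Euclidean distance 2 of the start. The ball about $x_0$ thus contains a minimizer of $P$, and the first cycle reaches one. ∎

The lower bound is about $3/(4r)$ cycles for the logarithmic barrier. It has order $r^{-1/2}$ for the inverse barrier and order $1/r$ in the other two cases. It holds even for an algorithm designed for (4.1), provided the orientation is unknown to it.

## 5. The memory needed to improve on the $\widetilde P$-algorithm

We now allow structured reports. Fix $0<\mu<L$ and put

$$\sigma=\frac{L-\mu}{L+\mu},\qquad\rho=\sigma^2.$$

Let $\mathcal Q$ be the class of problems in $E^n$ with one constraint and

$$f(x)=\tfrac12(x-x^*)^tH(x-x^*),\qquad g(x)=2-f(x),\qquad f(x_0)=1,\tag{5.1}$$

where $H$ is symmetric positive semidefinite and its nonzero eigenvalues lie in $[\mu,L]$.

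The constraint is inactive at the solution, so this class isolates the effect of curvature in the data. Since $P=f+\beta(2-f)$ is a strictly increasing function of $f$, a line search on $P$ is a line search on $f$. For a given algorithm, let $W_K$ be the supremum of $f(x_K)$ over $\mathcal Q$ and over all executions.

**Theorem 3.** Let $K=2J\ge2$ and $n\ge2$.

(a) The $\widetilde P$-algorithm with the Euclidean norm has $W_K=\rho^K$.

(b) If $n\ge J(q+3)+2$, every structured algorithm with $q$ registers has $W_K\ge\rho^K$.

(c) If $n\le Jq$, some structured algorithm with $q$ registers has $W_K<\rho^K$.

Consequently, the least number $q^*$ of registers permitting $W_K<\rho^K$ satisfies

$$\frac{2n}K-5<q^*<\frac{2n}K+1.\tag{5.2}$$

We first recall Kantorovich's inequality and its equality case. In this section $b_k=\nabla f(x_k)$.

**Lemma 2.** On a problem in $\mathcal Q$, each steepest descent cycle multiplies $f$ by at most $\rho$. If the first cycle attains this factor, then for all $k$

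$$b_{k+1}=b_k-\frac2{L+\mu}Hb_k,\qquad b_{k+2}=\rho\,b_k.\tag{5.3}$$

*Proof.* Let $b$ be the normalized gradient and $H^+$ the pseudoinverse of $H$. The factor is $1-[(b^tHb)(b^tH^+b)]^{-1}$. Since $\lambda+\mu L/\lambda\le\mu+L$ on $[\mu,L]$,

$$b^tHb+\mu L\,b^tH^+b\le\mu+L.$$

The arithmetic-geometric mean inequality gives the bound. Equality requires $b_0=b'+b''$, where $b'$ and $b''$ are eigenvectors of equal length for $\mu$ and $L$. Then every step length is $2/(L+\mu)$, and $b_k=\sigma^k(b'+(-1)^kb'')$. ∎

*Proof of theorem 3.* Take the planar objective $\frac12y^tAy$, with

$$A=\frac{L+\mu}2\begin{pmatrix}1&-\sigma\\-\sigma&1\end{pmatrix}.\tag{5.4}$$

The eigenvalues of $A$ are $\mu$ and $L$. Start where the value is 1 and the gradient is $ce_0$, with $c>0$. The $k$th steepest descent gradient is $c\sigma^ke_k$. The diagonal entries of $A^{-1}$ are equal, so the $k$th value is $\rho^k$.

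With $g=2-f$ the run is aligned, and all its lifts belong to $\mathcal Q$. Theorem 1 proves (b).

On $\mathcal Q$, the model (2.2) is a strictly increasing function of $\nabla f^ts$. The Euclidean $\widetilde P$-algorithm is therefore steepest descent, and (a) follows from lemma 2 and the example (5.4).

For (c), divide the coordinates into $J$ blocks, numbered $0,\dots,J-1$, each of size at most $q$. Empty blocks are allowed. In cycle $2j$, use the direction $-b_{2j}$ and store block $j$ of $b_{2j}$. Let $c_j$ be the stored block, padded with zeros to a vector in $E^n$. In cycle $2j+1$, use

$$s=-b-\eta c_j^\perp,\qquad b=b_{2j+1},\qquad c_j^\perp=c_j-\frac{b^tc_j}{\|b\|^2}\,b.\tag{5.5}$$

This satisfies assumption 2, since $b^ts=-\|b\|^2$. We show that $W_K<\rho^K$ for all sufficiently small $\eta>0$.

Suppose not. Then there are $\eta_i\downarrow0$ and problems in $\mathcal Q$ on which the corresponding algorithms give

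$$f(x_K)\ge\rho^K-\eta_i^2.\tag{5.6}$$

Translate each problem so that the minimizer nearest $x_0$ is the origin. Then $\|x_0\|^2\le2/\mu$. After passing to a subsequence, the pairs $(H,x_0)$ converge to a problem in $\mathcal Q$.

By (5.6) and the inequality $\|\nabla f\|^2\ge2\mu f$, the gradients in the first $K$ cycles stay bounded away from zero. Also $b^tHb\ge\mu\|b\|^2$ for every gradient $b$. The iterates therefore converge to the steepest descent iterates of the limiting problem. These have $f(x_K)\ge\rho^K$, so they satisfy (5.3).

The step (5.5), taken from a point $x$, multiplies $f$ by

$$1-\frac{\|b\|^4}{2f(x)\,s^tHs}
=1-\frac{\|b\|^4}{2f(x)\,b^tHb}
+\eta\,\frac{\|b\|^4\;b^tHc_j^\perp}{f(x)\,(b^tHb)^2}+O(\eta^2).\tag{5.7}$$

The remainder is uniform along our sequence. The first two terms on the right form the steepest descent factor, which is at most $\rho$.

Let $\theta_j$ be the limit of the coefficient of $\eta$ in (5.7). In the limiting problem, (5.3) gives $Hb=\frac12(L+\mu)(b-\rho b_{2j})$, and $b$ is orthogonal to $b_{2j}$. Hence

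$$b^tHc_j^\perp=-\tfrac12(L+\mu)\,\rho\,\|c_j\|^2.$$

So every $\theta_j\le0$. Moreover $b_{2j}=\rho^jb_0$, and some block of $b_0$ is nonzero, so some $\theta_j<0$. Multiplying the $K$ factors gives

$$f(x_K)\le\rho^K+\eta_i\,\rho^{K-1}\Big(\sum_j\theta_j+o(1)\Big),$$

which contradicts (5.6). This proves (c).

Parts (b) and (c) give $(n-2)/J-3<q^*\le\lceil n/J\rceil$, and (5.2) follows. ∎

## 6. Stationary rules in fixed dimension

The dimension in theorem 1 grows with the number of cycles. For an important subclass this is unnecessary.

Call an algorithm a *stationary rule* if $q=0$ and its set of directions is $D(\nabla P/\|\nabla P\|)$, for one map $D$ on $\Sigma$ satisfying assumption 2. When the only constraint is a constant minus $f$, the $\widetilde P$-algorithm is a stationary rule for every norm $N$.

**Theorem 4.** Let a stationary rule be given.

(a) If $n\ge5$, there is one orthonormal pair $u,v$ such that every planar run, finite or infinite, is reproduced by an execution on its lift.

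(b) If $n\ge3$, the same holds for all planar runs in which every $\gamma_k$ is positive.

Part (b) needs a different topological argument.

**Lemma 3.** If $n\ge3$ and $d:\Sigma\to E^n$ is continuous, there are orthonormal $u,v$ with $v^td(u)=u^td(v)=0$.

*Proof.* By restricting to a three-dimensional subspace and projecting $d$ onto it, we may take $n=3$. The space $V$ of orthonormal pairs is a copy of the rotation group. It is connected, and its invariant probability measure is preserved both by $(u,v)\mapsto(u,-v)$ and by $(u,v)\mapsto(v,u)$. On $V$ define

$$F(u,v)=v^td(u),\qquad G(u,v)=F(v,u),\qquad Y=\{F=0\}.$$

We first show that $Y$ is connected. The tangent field $a(u)=u\times d(u)$ has a zero, by the hairy ball theorem. The fiber of $Y$ over a zero of $a$ is a circle. Over any other $u$, it consists of the two points $v=\pm a(u)/\|a(u)\|$.

Suppose $Y$ is the disjoint union of two nonempty closed sets. Their projections $U_1,U_2$ to the $u$-sphere are closed and cover it. The intersection $U_1\cap U_2$ contains no zero of $a$, since a circle is connected. This intersection is also open, since away from those zeros the two points of the fiber vary continuously. Being a proper open and closed subset of the sphere, it is empty. But then $U_1$ and $U_2$ disconnect the sphere, which is impossible.

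Next let $X=\{F\le0\}$. Each fiber of $X$ is a circle or a closed half circle, and meets $Y$. Thus $X$ is connected. The symmetry $v\mapsto-v$ shows that its measure is at least $1/2$.

Suppose the lemma fails. Then $G$ has constant sign on $Y$, and after replacing $d$ by $-d$ if necessary, $G>0$ there. Interchanging $u$ and $v$ shows that $F>0$ wherever $G=0$. So $G$ has no zero on the connected set $X\supseteq Y$, and is positive on it.

It follows that $X$ and $\{G\le0\}$ are disjoint closed sets, each of measure at least $1/2$. Since $V$ is connected, the complement of their union is a nonempty open set. It has positive measure, a contradiction. ∎

*Proof of theorem 4.* First let $D=d$ be single-valued. For (a), apply lemma 1 with $\ell=1$ and $\ell'=3$ to the five functions

$$v^t[d(u)\pm d(-u)],\qquad u^t[d(v)\pm d(-v)],\qquad u^tv.$$

This gives $v^td(\pm u)=u^td(\pm v)=0$. For (b), lemma 3 gives these equations for the positive signs, which are the only ones that occur. In both cases (3.8) holds in every cycle.

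For set-valued $D$, apply this argument to Cellina's approximations and pass to a convergent subsequence, as in theorem 1. ∎

The runs used in theorems 2 and 3 have every $\gamma_k>0$. For stationary rules, therefore, theorems 2(a) and 3(b) hold whenever $n\ge3$, and one linear program serves for all $r$. Lemma 3 fails in the plane, as a rotation through $\pi/4$ shows.

Part (a) also limits the convergence theorem of [1], which concerns subsequences. Bolte and Pauwels [15, section 5.3] construct a smooth convex planar function $f$ on which the steepest descent iterates do not converge. Add the constraint $f(y_0)+1-f(y)\ge0$ and lift. For $n\ge5$, every stationary rule then has a nonconvergent execution on a smooth convex program. This includes the $\widetilde P$-algorithm with any norm.

## 7. Extension to strongly convex programs

A lifted function is constant along $n-2$ directions. Under an angle condition this degeneracy can be removed, at the cost of a larger condition number.

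**Theorem 5.** Consider either an algorithm satisfying the hypotheses of theorem 3(b), or a stationary rule with $n\ge3$ and any finite $K$. Suppose that its directions satisfy

$$-\nabla P^ts\ge\tau\,\|\nabla P\|\,\|s\|\tag{7.1}$$

for some $\tau\in(0,1]$. Then there is a $(\tau^2\mu/8)$-strongly convex function $\hat f$, with $4L$-Lipschitz gradient and minimum value zero, such that an execution on the problem with objective $\hat f$ and constraint $2-\hat f\ge0$ has

$$\hat f(x_k)=\rho^k,\qquad k=0,\dots,K.$$

*Proof.* Take the execution on the lift $f$ of (5.4) supplied by theorem 1 or theorem 4. Append the minimizer of $f$ nearest $x_K$, call it $x_{K+1}$, and put $y_{K+1}=0$.

The entries of $A^{-1}$ are positive, so every $y_k$ has nonnegative coordinates. Both coordinates are nonincreasing in $k$. By (7.1) and (3.8), $\|x_{k+1}-x_k\|\le\|y_{k+1}-y_k\|_1/\tau$, and this also holds for the appended step. Summing along the run gives

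$$\|x_i-x_j\|\le\|y_i-y_j\|_1/\tau\le\sqrt2\,\|y_i-y_j\|/\tau.$$

Write $b_i=\nabla f(x_i)$ and

$$R_{ij}=f(x_i)-f(x_j)-b_j^t(x_i-x_j)=\tfrac12(y_i-y_j)^tA(y_i-y_j).$$

Then

$$R_{ij}\ge\frac{\|b_i-b_j\|^2}{2L},\qquad R_{ij}\ge\frac{\tau^2\mu}4\|x_i-x_j\|^2.\tag{7.2}$$

The interpolation theorem of [16, theorem 4] states that, for $0\le\mu'<L'$, finitely many such values and gradients belong to a $\mu'$-strongly convex function with $L'$-Lipschitz gradient if and only if, for all $i,j$,

$$2\Big(1-\frac{\mu'}{L'}\Big)R_{ij}\ge\frac{\|b_i-b_j\|^2}{L'}+\mu'\|x_i-x_j\|^2-\frac{2\mu'}{L'}(b_i-b_j)^t(x_i-x_j).$$

Take $\mu'=\tau^2\mu/8$ and $L'=4L$. The left side is at least $R_{ij}$. By (7.2), each of the first two terms on the right is at most $R_{ij}/2$. The scalar product in the last term is nonnegative. Hence an interpolating function $\hat f$ exists.

Its value and gradient vanish at $x_{K+1}$, so its minimum is zero. The reports at $x_0,\dots,x_K$ are unchanged. Since $b_{k+1}^ts_k=0$ for $k<K$, the line minima are unchanged too. The algorithm therefore has the same execution on the new problem. ∎

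The feasible region is now compact. With $\kappa=32L/(\tau^2\mu)$ as the bound on the condition number, the factor per cycle is at least $1-128/(\tau^2\kappa)$. Every stationary rule satisfies (7.1) for some $\tau>0$, by compactness.

## 8. Summary and conclusions

Within the model of section 2, the results support Lasdon's case for using the structure of a barrier function. When the dimension is large compared with $(q+1)/r$, a general purpose algorithm can need order $1/r$ cycles on a logarithmic barrier problem that his method solves in one.

They also limit what refinements of his method can achieve. On the class $\mathcal Q$, the Euclidean $\widetilde P$-algorithm is exactly minimax over an even number $K$ of cycles until the memory is within a constant of $2n/K$ real numbers. Slightly more memory gives a strict improvement, whose size we have not estimated.

The exact constant in theorem 3 uses singular quadratics. For strongly convex problems we have proved only the weaker bound of theorem 5. Randomized rules, discontinuous rules without memory, and methods that deliberately depart from the line minimum are not covered.
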